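# Round-Optimal Snapshot Recovery in Quantum Machine Learning without Slow Pauli Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradients of a variational quantum circuit (VQC) can leak a *snapshot* of the input, namely its expectation values on the dynamical Lie algebra (DLA) of the ansatz. Heredge et al. state that one gradient suffices when the DLA contains the observable, has a slow Pauli expansion, and has dimension at most the number of parameters. This work asks: *How many gradients does snapshot recovery require, and is slow Pauli expansion needed?* We show that their linear system is always singular. For unrestricted inputs and deep circuits, we determine the exact number of gradients required, which can grow linearly with the number of qubits. We then consider *digital* inputs, which include Clifford+T encodings and Pauli encodings of quantized data. For these, one gradient at a random point determines in polynomial time everything on which any gradient depends, whatever the number of parameters. Finally, we remove slow Pauli expansion in both settings without increasing the number of gradients. This requires a periodic ansatz of sufficient polynomial depth and an attacker who selects the parameters of one round. The snapshot is then recovered up to one normalization constant per simple ideal, and removing this ambiguity is NP-hard in general. As in the original framework, gradients are assumed exact.

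## I. Introduction

In federated learning, a client keeps its data and sends gradients to a server. For classical networks these gradients often suffice to reconstruct the data [2], especially when the server selects the model parameters [3]. The same concern applies to VQCs, for which both protective designs [4] and numerical attacks [5] have been proposed.

Heredge et al. [1] linked this problem to the DLA $\mathfrak g$ of the ansatz. They call recovery of the snapshot a *weak privacy* breach, because the snapshot lets an attacker evaluate and retrain the model on the victim's data. Their main result, Theorem 2 of [1], asserts recovery from one gradient in time polynomial in $\dim\mathfrak g$. It has three hypotheses:

1. The observable lies in $\mathfrak g$. This is the Lie algebra supported ansatz (LASA) condition.
2. The number of parameters satisfies $D\ge\dim\mathfrak g$.
3. Nested commutators of the generators have polynomially many Pauli terms. This is *slow Pauli expansion*.

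The last hypothesis supplies the matrices used in Lie-algebraic simulation [6, 7], and [1] leaves open whether models that violate it remain private. Bärligea, Sims-Goh and Kottmann [8] have since avoided it for permutation-equivariant and bounded-Hamming-weight circuits by constructing bases adapted to those symmetries. We know of no earlier recovery theorem that covers every DLA of polynomial dimension.

There is also a gap in the original theorem. Its proof compares the numbers of equations and unknowns, but the equations never have full rank. We show that the statement fails for unrestricted inputs, and we replace it by the results in Table I.

| Inputs | Attacker | Rounds | Requirements | Result |
|---|---|---|---|---|
| Arbitrary | Any | At least $T_*$ | LASA | Theorem 1 |
| Arbitrary | Passive | $T_*$ | LASA, adjoint data, $L\ge\dim\mathfrak g$ | Theorem 2 |
| Digital | Passive | 1 | Adjoint data | Theorem 3 |
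| Digital | Chooses the round | 1 | $L\ge 2N^2+2$ | Theorem 4 |
| Arbitrary | Chooses the first round | $T_*$ | LASA, observable given by commutators, $L\ge2(m+1)^2(N+1)^3$ | Theorem 5 |

**Table I.** Summary of results. Here $m$ counts generators, $L$ counts layers, and one may take $N=\dim\mathfrak g$ under LASA. The number $T_*\ge2$ is given in Definition 5. Adjoint data are the matrices that slow Pauli expansion provides. Passive rounds use generic parameters. Theorem 3 recovers the part of the snapshot that affects gradients, and Theorems 4 and 5 recover the snapshot up to normalization.

Theorems 3 to 5 are the main results. Theorem 3 keeps the passive, single-gradient attacker of [1] and removes the first two hypotheses for digital inputs. Theorem 4 needs neither LASA nor slow Pauli expansion. Theorem 5 removes slow Pauli expansion for arbitrary inputs. The last two theorems give the attacker a power that [1] does not, namely the choice of one parameter vector.

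The proofs build on several known ideas. The number $T_*$ appears in the study of sums of adjoint orbits [9, 10]. Recovering many discrete unknowns from one precise measurement by lattice reduction goes back to Lagarias and Odlyzko [11]. It was developed for regression in [12, 13], and lattice attacks on classical federated learning appear in [14]. Our measurement coefficients are dependent analytic functions of the angles, so they require a separate anticoncentration estimate. Reconstructing a linear model from Hankel matrices is standard in automata theory [15, 16] and gate set tomography [17], where it uses many queries. Our contribution to that step is to extract all the matrices from one gradient.

Sec. II sets up the framework. Sec. III treats attackers who hold the adjoint data, and Sec. IV treats those who do not. Sec. V discusses consequences and limitations, and Sec. VI concludes. Two auxiliary lemmas are proved in the appendices.

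## II. General Framework

### A. Variational Quantum Circuits

An input is encoded in an $n$-qubit state $\rho$. For Hermitian generators $H_1,\dots,H_m$ and an observable $O$, the ansatz, output and gradient are

$$
U(\theta)=e^{-i\theta_1H_{\nu(1)}}\cdots e^{-i\theta_DH_{\nu(D)}},\qquad
y_\theta=\operatorname{Tr}\big(U(\theta)^\dagger OU(\theta)\rho\big),\qquad
C_k=\frac{\partial y_\theta}{\partial\theta_k}.
$$

Every generator occurs at least once. The ansatz is *periodic with $L$ layers* if $D=mL$ and $\nu(k)\equiv k \pmod m$.

A *round* reveals $\theta$ and $C=(C_1,\dots,C_D)$. All rounds concern the same input. A round is *chosen* if the attacker selects $\theta$, and *passive* otherwise.

Each $H_j$ and $O$ is given as a sum of Pauli strings. The coefficients lie in $\kappa^{-1}\mathbb Z$ for a public positive integer $\kappa$, and their absolute values sum to at most $\Lambda\ge1$.

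### B. Lie Theoretic Framework

We work with Hermitian operators, the bracket $i[X,X']$, and the Frobenius inner product $\langle X,X'\rangle=\operatorname{Tr}(XX')$. The DLA $\mathfrak g$ is the Lie algebra generated by the $H_j$, and $G$ is the corresponding connected group of unitaries. We write $X_W$ for the orthogonal projection of $X$ onto a subspace $W$.

The maps $A_jX=i[H_j,X]$ are skew-symmetric. A subspace is *invariant* if every $A_j$ preserves it. Conjugation $X\mapsto U(\theta)^\dagger XU(\theta)$ is the map

$$
R(\theta)=e^{\theta_DA_{\nu(D)}}\cdots e^{\theta_1A_{\nu(1)}}.
$$

Splitting this product as $R_{>k}R_{\le k}$ gives

$$
C_k=\operatorname{Tr}\big(\rho\,R_{>k}A_{\nu(k)}R_{\le k}O\big). \tag{1}
$$

**Definition 1 (Visible Space).** The *visible space* $V$ is the smallest invariant space containing $A_1O,\dots,A_mO$. The *gradient space* $Y\subseteq V$ is the span of $\partial_kR(\theta)O$ over all $k$ and $\theta$. We put $b=\rho_V$ and let $\mathfrak h\subseteq V$ be the smallest invariant space containing $b$.

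We assume $V\ne0$, and $N$ denotes a known upper bound on $\dim V$.

The operator $A_j(O-O_V)$ lies in both $V$ and $V^\perp$, so it vanishes. Hence

$$
y_\theta=\langle b,R(\theta)O_{\mathfrak h}\rangle+\text{constant}. \tag{2}
$$

Gradients depend on $\rho$ only through $\rho_Y$. By Taylor expansion, $Y$ is spanned by the operators

$$
A^\alpha O:=A_{\nu(D)}^{\alpha_D}\cdots A_{\nu(1)}^{\alpha_1}O,\qquad \alpha\ne0.
$$

The span of the nested commutators $A_{j_1}\cdots A_{j_s}O$ with $1\le s\le p$ grows strictly with $p$ until it is invariant. Those with $s\le N$ therefore span $V$. In particular, $Y=V$ for a periodic ansatz with $L\ge N$.

The algebra $\mathfrak g$ is an orthogonal sum of its center and simple ideals [19]. Under LASA, $V$ is the sum of the simple ideals on which $O$ has a nonzero component. Indeed, $V$ is an ideal contained in that sum, and a nonzero element of a simple ideal cannot commute with all generators.

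**Definition 2 (Adjoint Data).** The *adjoint data* consist of a basis of $V$ chosen among the nested commutators above with $s\le N$, its Gram matrix, and the coordinates of $O_V$ and of each $A_j|_V$ in that basis.

Under LASA and slow Pauli expansion, these data are computable in polynomial time by the commutator closure procedure of [1, Algorithm 1].

### C. Recoverability Definitions

The snapshot in [1, Definition 6] is taken over all of $\mathfrak g$. We take it over $V$, since components outside $V$ never affect a gradient.

**Definition 3 (Snapshot Recovery).** An attack *recovers the snapshot* if it outputs $\operatorname{Tr}(\rho B_i)$ for a specified Frobenius-orthonormal basis $\{B_i\}$ of $V$, or correctly reports $b=0$.

It recovers the snapshot *up to normalization* if it outputs the values $\operatorname{Tr}(\rho B_i)$, the matrices of the $A_j|_{\mathfrak h}$ and the coordinates of $O_{\mathfrak h}$, for a basis $\{B_i\}$ of $\mathfrak h$. This basis must be orthonormal for some *invariant* inner product, meaning one that makes every $A_j$ skew-symmetric.

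Expectation values vanish on the orthogonal complement of $\mathfrak h$ in $V$. Under LASA, Schur's lemma shows that an invariant inner product is the Frobenius product rescaled by one positive constant on each simple ideal. By Eq. (2), recovery up to normalization lets the attacker compute every gradient of every circuit built from these generators and measured with $O$. It is therefore a weak privacy breach.

For integers $q,\beta\ge1$, define

$$
\Xi(\beta)=\Big\{\sum_{l=0}^{q-1}z_l\cos\frac{2\pi l}{q}\ :\ z_l\in\mathbb Z,\ \sum_l|z_l|\le\beta\Big\}.
$$

**Definition 4 (Digital Input).** Given public integers $q$ and $B$, a state is *digital* if $\kappa\operatorname{Tr}(\sigma\rho)\in\Xi(2^B)$ for every Pauli string $\sigma$.

Suppose that $4\mid q$ and that $\rho$ is prepared from $|0\rangle^{\otimes n}$ by $t$ gates. Each gate may be a Clifford gate or a Pauli rotation $e^{-ix\sigma/2}$ with $x\in(2\pi/q)\mathbb Z$. Propagating a Pauli string backwards expresses its expectation as a signed sum of at most $2^t$ products of $t$ numbers $\cos(2\pi l/q)$. The product-to-sum formula then gives $2^t\operatorname{Tr}(\sigma\rho)\in\Xi(4^t)$.

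After multiplying $\kappa$ by $2^t$, such a state is digital with $B=O(t+\log\kappa)$. This covers all Clifford+T encodings, with $q=8$. It also covers the Pauli product, Fourier tower and data reuploading maps of [1] when the features lie on the angular grid. The attacker does not need to know or simulate the encoding circuit.

We write $\mathrm{poly}$ for a fixed polynomial in $n,D,N,q,B,\Lambda,\log\kappa$, the number of Pauli terms, and $\log(1/\delta)$, where $\delta$ is a failure probability. Theorems 3 and 4 count bit operations and read $\mathrm{poly}$ bits of the round. Orthonormalizing their exact output to accuracy $\epsilon$ adds a polynomial dependence on $\log(1/\epsilon)$. Theorems 2 and 5 use exact real linear algebra, including matrix functions, as does [1].

## III. Snapshot Recovery

### A. Number of Rounds for Arbitrary Inputs

Under LASA, invariance of the Frobenius product turns Eq. (1) into the familiar commutator form

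$$
C_k=\langle M(\theta),R_{>k}H_{\nu(k)}\rangle,\qquad M(\theta)=i[R(\theta)O,b]. \tag{3}
$$

**Definition 5 (Round Number).** For a LASA model, $T_*$ is the least $T$ for which there are $U_1,\dots,U_T\in G$ such that no nonzero element of $V$ commutes with all the $U_t^\dagger OU_t$.

The conjugates of $O_V$ span $V$, and $V$ has trivial center, so $T_*\le\dim V$. Also $T_*\ge2$, since $U^\dagger O_VU$ commutes with $U^\dagger OU$.

For matchgate circuits with $\mathfrak g\cong\mathfrak{so}(2n)$ and $O=Z_1$, each conjugate of $O$ rotates one plane in $\mathbb R^{2n}$. Fewer than $n$ planes leave an orthogonal plane free, so $T_*\ge n$. Exact values for the classical simple algebras follow from [9] and [10, Proposition 2.1].

**Theorem 1 (Rank Obstruction).** *Consider any LASA model with $V\neq0$.*

*(a) For every $D$ and $\theta$, there are two pure states with different snapshots and the same gradient.*

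*(b) There is a distribution of input states on which attacks with fewer than $T_*$ rounds estimate $b$ to accuracy $\epsilon$ with probability tending to zero as $\epsilon\to0$. This holds uniformly over all attacks, including adaptive ones with unbounded computation.*

*Proof.* (a) The operator $R(\theta)O_V$ is nonzero and traceless, so it has eigenvectors with different eigenvalues. It lies in $V$, so their snapshots differ. Each gradient entry is the expectation of a commutator with $R(\theta)O_V$, and hence vanishes on both states.

(b) Take $\rho=2^{-n}I+b$, with $b$ uniform in a sufficiently small ball of radius $r_0$ about the origin in $V$. These are reduced states of pure encodings with additional qubits. Fix the attacker's randomness. Given the earlier answers, each new answer is a fixed linear function of $b$. By induction, the conditional law of $b$ is uniform on an affine slice of the ball.

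By Eq. (3), the final slice has positive dimension. Its radius $s$ is at least $r_0-\|b\|$, and the conditional success probability is at most $\epsilon/s$. The overall success probability is thus at most $\sqrt\epsilon+\Pr(r_0-\|b\|\le\sqrt\epsilon)$. ∎

Part (a) contradicts Theorem 2 of [1] as stated, since that theorem places no restriction on the encoding. The matching upper bound uses a standard accessibility argument [20], which we prove in Appendix A.

**Lemma 1 (Generic Parameters).** *For periodic circuits with at least $\dim\mathfrak g$ layers, the following hold.*

*(a) For almost every $\theta$, the operators $R_{>k}H_{\nu(k)}$ span $\mathfrak g$.*

*(b) If $f$ is real analytic on $G^T$ and not identically zero, then $f(U(\theta^1),\dots,U(\theta^T))\ne0$ for almost every $(\theta^1,\dots,\theta^T)$.*

**Theorem 2 (Passive Recovery).** *Consider a periodic LASA model with $L\ge\dim\mathfrak g$. Given the adjoint data and $T_*$ passive rounds whose parameters have a joint density, the snapshot of any input is recovered in polynomial time with probability one.*

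*Proof.* Eq. (1) gives a linear system for $b\in V$ whose coefficients are computed from the adjoint data. By Eq. (3) and Lemma 1(a), a solution $X$ of the homogeneous system commutes with every $R(\theta^t)O$. By Definition 5, some maximal minor of the map

$$
V\ni X\longmapsto\big(i[U_t^\dagger OU_t,X]\big)_{t\le T_*}
$$

is a nonzero analytic function on $G^{T_*}$. Lemma 1(b) gives $X=0$ almost surely. Solve the system and orthonormalize using the Gram matrix. ∎

### B. Recovery from a Single Gradient

For digital inputs, the missing equations can be replaced by integrality constraints. We use Babai's theorem [21]: given a rational basis of a lattice of rank $p$ and a rational target, one can find in polynomial time a lattice point whose distance to the target is at most $2^{p/2}$ times the minimum.

**Lemma 2 (Lattice Decoding).**

*(a) Let $\Phi$ be a real matrix with $p$ columns and $c$ a real vector, both available to any requested precision. Suppose some $z^*\in\mathbb Z^p$ satisfies $\|z^*\|_2\le\beta$ and $\|\Phi z^*-c\|_2\le\eta$. In time polynomial in the dimensions and the bit lengths of $\beta$, $\lceil1/\eta\rceil$ and $\lceil\|\Phi\|\rceil$, one can find $z\in\mathbb Z^p$ with*

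$$
\|z\|_2\le2^p\beta,\qquad\|\Phi(z-z^*)\|_2\le2^{p+3}\eta.
$$

*(b) Every nonzero element of $\Xi(\beta)$ has absolute value at least $(2\beta)^{-q}$.*

*(c) An element of $\Xi(\beta)$ can be identified exactly, in time polynomial in $q$ and $\log\beta$, from an approximation with error at most $\eta_0(\beta)=2^{-q-4}(2\cdot4^q\beta)^{-q}$.*

*Proof.* (a) Choose rational approximations with $\|\tilde\Phi-\Phi\|\le\eta/\beta$ and $\|\tilde c-c\|_2\le\eta$. The lattice of points $(z/\beta,\tilde\Phi z/(3\eta))$ comes within $\sqrt2$ of $(0,\tilde c/(3\eta))$. Babai's algorithm finds a point within $2^p$ of this target. Hence $\|z\|_2\le2^p\beta$ and $\|\tilde\Phi z-\tilde c\|_2\le3\cdot2^p\eta$. The triangle inequality gives the claim.

(b) Twice the element is a nonzero algebraic integer of degree at most $q$. Its conjugates have absolute value at most $2\beta$, and their product is a nonzero integer.

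(c) Apply (a) to the row $\Phi=(\cos(2\pi l/q))_l$. The error lies in $\Xi(4^q\beta)$ and is smaller than the bound in (b), so it is zero. ∎

We must also rule out distinct digital snapshots with nearly equal gradients. There are exponentially many candidates, so the required number of bits must grow only logarithmically with the inverse failure probability. The next estimate has this property. It is a form of Cartan's minimum modulus estimate (compare [22]) and is proved in Appendix B.

**Lemma 3 (Small Values).** *Let $S\ge\max(2,D)$ be an integer. Let $F$ be entire on $\mathbb C^D$, with $|F(z)|\le e^{S(1+\|z\|_\infty)}$ and $|\partial^\alpha F(0)|\ge1$ for some $|\alpha|\le S$. For $\theta$ uniform in $[-\pi,\pi]^D$ and $0<\delta<1$,*

$$
\Pr\big[\,|F(\theta)|<(\delta/S)^{c_0S^3}\big]\le\delta,
$$

*where $c_0$ is an absolute constant.*

> **Algorithm 1: Recovery from One Passive Round**
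>
> **Require:** The adjoint data and one round $(\theta,C)$ for a digital input.
>
> **Ensure:** The exact expectation values on a basis of $Y$.
>
> 1. Start with an empty list. For $k=1,\dots,D$, add $A_{\nu(k)}O$, replace the list by its images under $A_{\nu(k)}^s$ for $0\le s<N$, and keep a maximal independent sublist. Call the result $X_1,\dots,X_r$.
> 2. Compute the coefficients in $\partial_kR(\theta)O=\sum_i\varphi_{ki}(\theta)X_i$.
> 3. With $\kappa'=\kappa^{ND+2}$, apply Lemma 2(a) to the equations $\kappa'C_k=\sum_{i,l}\varphi_{ki}(\theta)\cos(2\pi l/q)\,z_{il}$.
> 4. Return $\sum_lz_{il}\cos(2\pi l/q)/\kappa'$ as the value of $\operatorname{Tr}(\rho X_i)$.

**Theorem 3 (Single-Gradient Recovery).** *Consider any ansatz and observable, with adjoint data given. There is a set $\Omega\subseteq[-\pi,\pi]^D$ of relative measure at least $1-\delta$ with the following property. For every $\theta\in\Omega$ and every digital input, Algorithm 1 returns the exact expectation values on a basis of $Y$ in $\mathrm{poly}$ bit operations. In particular, it recovers the snapshot whenever $Y=V$.*

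*Proof.* **The basis.** By Cayley–Hamilton on $V$, the list after step $k$ spans all $A^\alpha O$ with $\alpha\ne0$ supported on the first $k$ positions. Thus the $X_i$ form a basis of $Y$, and $X_i=A^{\alpha^i}O$ with $|\alpha^i|\le ND$.

Each $\kappa^{ND+1}X_i$ has integer Pauli coefficients whose absolute values sum to at most $(2\kappa\Lambda)^{ND+1}$. It follows that

$$
\kappa'\operatorname{Tr}(\rho X_i)\in\Xi(\beta),\qquad \beta=\big\lceil2^B(2\kappa\Lambda)^{ND+1}\big\rceil.
$$

The equations in step 3 therefore have an integer solution $z^*$ with $\|z^*\|_2\le r\beta$.

The Gram matrix of the operators $\kappa^{ND+1}X_i$ has integer entries of size at most $2^{\mathrm{poly}}$ and determinant at least one. Its least eigenvalue is thus at least $2^{-\mathrm{poly}}$. Since $\|A_j\|\le2\Lambda$, we obtain

$$
|\varphi_{ki}(\zeta)|\le2^{\mathrm{poly}}e^{2\Lambda\|\zeta\|_1}\qquad(\zeta\in\mathbb C^D). \tag{4}
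$$

The same conditioning bound holds for the basis in the adjoint data. Truncated exponential series therefore compute $\varphi(\theta)$ to polynomially many bits in polynomial time.

**The set $\Omega$.** Let $d\in\mathbb R^r$ be nonzero. Choose $i$ with $|d_i|=\|d\|_\infty$ and then $k$ with $\alpha^i_k\ge1$. Put

$$
F(\theta)=(\varphi(\theta)d)_k/\|d\|_\infty.
$$

Since $\partial^{\alpha^i}R(\theta)O|_{\theta=0}=X_i$, the derivative of $F$ at zero with multi-index $\alpha^i-1_k$ equals $\pm1$. Together with Eq. (4), this verifies the hypotheses of Lemma 3 with an $S=\mathrm{poly}$ independent of $d$.

Set $p=rq$ and $\beta'=q(2^p+1)r\beta$. The set $\Xi(\beta')^r$ has at most $(2\beta'+1)^p=2^{\mathrm{poly}}$ elements. Apply Lemma 3 to each nonzero element, with failure probability $\delta(2\beta'+1)^{-p}$. A union bound gives $\gamma=2^{-\mathrm{poly}}$ and a set $\Omega$ of relative measure at least $1-\delta$ on which

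$$
\|\varphi(\theta)d\|_2\ge\gamma\|d\|_\infty\qquad\text{for all }d\in\Xi(\beta')^r. \tag{5}
$$

**Decoding.** Run step 3 with norm bound $r\beta$ and $\eta=2^{-p-4}\gamma(2\beta')^{-q}$. The error vector

$$
d_i=\sum_l(z_{il}-z^*_{il})\cos(2\pi l/q)
$$

lies in $\Xi(\beta')^r$ and satisfies $\|\varphi(\theta)d\|_2\le2^{p+3}\eta$. Eq. (5) gives $\|d\|_\infty<(2\beta')^{-q}$, so $d=0$ by Lemma 2(b). Since $\log(1/\eta)=\mathrm{poly}$, the running time is polynomial. ∎

Because $\delta$ may be exponentially small, the theorem applies to any parameter distribution on the cube with density at most $2^{\mathrm{poly}}$. That distribution may depend on the data.

The theorem also applies far below $D=\dim\mathfrak g$. Let $c_1,\dots,c_{2n}$ be Majorana operators and $O=ic_1c_2$. Use the generators $ic_jc_{j+1}$, first for $j=2,\dots,2n-1$ and then for $j=1,\dots,2n-2$. Up to scalars, the operators $A^\alpha O$ include $ic_sc_t$ for every $s<t$. Thus $4n-4$ partial derivatives determine all $n(2n-1)$ snapshot entries of a digital input. Arbitrary inputs require at least $n$ rounds at any depth.

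## IV. Snapshot Recovery without Slow Pauli Expansion

The attacker now has no adjoint data. It reconstructs the necessary matrices from the gradient itself.

### A. Reconstruction from Hankel Matrices

Part (a) of the following lemma is the classical realization step [15, 16]. The symbol $+$ denotes the pseudoinverse.

**Lemma 4 (Reconstruction).** *Let $W\supseteq\mathfrak h$ be invariant. Let $P:W\to\mathbb R^a$ have kernel $W\cap\mathfrak h^\perp$, and let $Q:\mathbb R^{a'}\to W$ be onto.*

*(a) If $E=A_j$ or $E=e^{tA_j}$, then $(PEQ)(PQ)^+$ maps $PX$ to $PEX$. Thus $PQ$ and $PEQ$ determine $E|_{\mathfrak h}$ in coordinates on the column space of $PQ$.*

*(b) The maps $A_j|_{\mathfrak h}$, the vectors $A_jO_{\mathfrak h}$ and the functional $\langle b,\cdot\rangle$, given in any coordinates, yield the snapshot up to normalization in polynomial time. If $V$ is irreducible, they yield the snapshot itself.*

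*Proof.* (a) Since $Q$ is onto, $Q(PQ)^+PX-X$ lies in $\ker P$. This kernel is invariant, so $PE$ annihilates the difference.

(b) The space $V$ lies in the sum of the ranges of the skew maps $A_j$. They therefore have no common kernel on $V$, and the vectors $A_jO_{\mathfrak h}$ determine $O_{\mathfrak h}$.

On symmetric bilinear forms on $\mathfrak h$, define

$$
\mathcal D_jS=A_j^{\mathsf T}S+SA_j,\qquad \Delta=\sum_j\mathcal D_j^2.
$$

In Frobenius-orthonormal coordinates, each $\mathcal D_j$ is skew. Hence $\Delta$ is symmetric, and its kernel consists of the invariant forms. Projection onto $\ker\Delta$ along $\operatorname{im}\Delta$ is averaging over the closure of the group generated by the $e^{tA_j}|_{\mathfrak h}$, so it preserves positive definiteness. This projection can be computed in any coordinates. Apply it to any positive definite form and orthonormalize.

If $V$ is irreducible, then either $b=0$ or $\mathfrak h=V$. In the second case the invariant form is a multiple of the Frobenius product. The multiple is fixed by the norm of one nonzero $A_jO$, which requires only one commutator of the given Pauli sums. ∎

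### B. Digital Inputs

The attacker chooses angles that place the Hankel entries at different scales in the gradient. This is a Kronecker substitution. To keep its exponents polynomial, we isolate only monomials involving at most three variables, using the neighborliness of the moment curve [23].

For a parameter vector $v$ on $N$ layers, let $R_v^{(p)}$ be the coefficient of $x^p$ in $R(xv)$. Put

$$
J=2N+m,\qquad d=2N+1,\qquad\Gamma=dJ^6+1,\qquad w_*=(d+1)\Gamma^6,
$$

and assign to each $i\in\{1,\dots,J\}$ the weight

$$
w_i=\sum_{p=0}^6i^p\,\Gamma^{6-p}.
$$

> **Algorithm 2: Recovery from One Chosen Round**
>
> **Require:** A periodic ansatz with $L\ge2N^2+2$ and a digital input.
>
> **Ensure:** The snapshot up to normalization.
>
> 1. Set $K=\lceil2N^2/\delta\rceil$. Draw $v_1,\dots,v_N,u_1,\dots,u_N$ independently and uniformly from $\{1,\dots,K\}^{mN}$.
> 2. Set $x_i=t^{w_i}$, where $t=2^{-\mathrm{poly}}$ is specified in the proof.
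> 3. Request one gradient. Its parameters are, in order: a zero layer; the blocks $x_1v_1,\dots,x_Nv_N$; the layer $(x_{2N+1},\dots,x_{2N+m})$; the blocks $x_{N+1}u_1,\dots,x_{2N}u_N$; and zeros.
> 4. Regard $C_1,\dots,C_m$ as values of power series in $t$. Extract their coefficients of order below $w_*$ using Lemma 2(c).
> 5. Form the matrices in Eq. (6) below and apply Lemma 4.

**Theorem 4 (Single-Gradient Recovery without Adjoint Data).** *Consider any periodic ansatz and observable with $\dim V\le N$ and $L\ge2N^2+2$. For every digital input, Algorithm 2 recovers the snapshot up to normalization with probability at least $1-\delta$, in $\mathrm{poly}$ bit operations. If $V$ is irreducible, it recovers the snapshot itself. This includes every LASA model with simple DLA.*

*Proof.* **The Hankel matrices.** Define

$$
PX=\big(\langle b,R_{u_r}^{(p')}X\rangle\big)_{1\le r\le N,\ 0\le p'\le N},
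$$

and let $Q$ have columns $R_{v_s}^{(p)}A_iO$ for $1\le s\le N$, $0\le p\le N$ and $1\le i\le m$.

Suppose the columns from $v_1,\dots,v_{s-1}$ do not span $V$. Choose a nonzero $X\in V$ orthogonal to them. There are $p\le N$ and indices with $\langle X,A_{j_p}\cdots A_{j_1}A_iO\rangle\ne0$. This number is the coefficient of a multilinear monomial in $\langle X,R_v^{(p)}A_iO\rangle$, obtained by taking one angle from each of $p$ layers. By the Schwartz–Zippel lemma, $v_s$ enlarges the span except with probability $N/K$.

The same argument applies to the vectors $(R_{u_r}^{(p')})^{\mathsf T}b$ in $\mathfrak h$. With probability at least $1-2N^2/K\ge1-\delta$, the maps $P$ and $Q$ therefore satisfy Lemma 4 with $W=V$.

Regard $C_i$, for $i\le m$, as a function of $x_1,\dots,x_J$. By Eq. (1), its coefficients of $x_s^px_{N+r}^{p'}$ and $x_s^px_{2N+j}x_{N+r}^{p'}$ are respectively

$$
\langle b,R_{u_r}^{(p')}R_{v_s}^{(p)}A_iO\rangle
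\quad\text{and}\quad
\langle b,R_{u_r}^{(p')}A_jR_{v_s}^{(p)}A_iO\rangle. \tag{6}
$$

These are the entries of $PQ$ and $PA_jQ$. Each required monomial has degree at most $d$ and involves at most three variables.

**Isolation.** The substitution sends $\prod_ix_i^{\lambda_i}$ to $t^w$, where

$$
w=\sum_{p=0}^6\mu_p\Gamma^{6-p},\qquad\mu_p=\sum_i\lambda_ii^p.
$$

If the degree $\mu_0$ exceeds $d$, then $w\ge w_*$. Otherwise every $\mu_p$ is below $\Gamma$, so $w<w_*$ and $w$ determines all seven moments.

Suppose a monomial has the same moments as one supported on three distinct indices $i_1,i_2,i_3$. Then

$$
\sum_i\lambda_i(i-i_1)^2(i-i_2)^2(i-i_3)^2=0,
$$

so it is supported on those indices too. The moments $\mu_0,\mu_1,\mu_2$ then determine its exponents by a Vandermonde system. Each entry in Eq. (6) is thus a single coefficient of the series $C_i=\sum_wc_wt^w$.

**Extraction.** For $w<w_*$, the coefficient $c_w$ is an integer combination of the numbers $\operatorname{Tr}(\rho A^\alpha A_iO)/\alpha!$ with $|\alpha|\le d$. The integer multipliers are at most $K^d$. Hence

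$$
\kappa''c_w\in\Xi(\beta),\qquad \kappa''=d!\,\kappa^{d+3},
$$

for a computable $\beta=2^{\mathrm{poly}}$. The degree of a monomial is at most its weight, so the exponential series gives, for every $w$,

$$
|c_w|\le E_0K^w,\qquad E_0=2\Lambda^2e^{2\Lambda D}.
$$

For $t\le1/(2K)$ and $w<w_*$, it follows that

$$
\Big|t^{-w}\Big(C_i-\sum_{w'<w}c_{w'}t^{w'}\Big)-c_w\Big|\le2E_0K^{w_*}t.
$$

Choose a power of two $t=2^{-\mathrm{poly}}\le1/(2K)$ that makes the right side at most $\eta_0(\beta)/(2\kappa'')$. Lemma 2(c) then identifies $c_0,c_1,\dots,c_{w_*-1}$ exactly, one after another. This uses $O(w_*\log(1/t))=\mathrm{poly}$ bits of $C_i$. The requested angles also have polynomial bit length.

**Reconstruction.** Lemma 4(a) gives each $A_j|_{\mathfrak h}$. The columns with $p=0$ give $A_iO_{\mathfrak h}$, and any coordinate with $p'=0$ gives $\langle b,\cdot\rangle$. Lemma 4(b) completes the recovery. Before the final orthonormalization, all computations are exact linear algebra over $\mathbb Q(\cos(2\pi/q))$. This field has degree at most $q$, so they take polynomial time. ∎

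### C. Arbitrary Inputs

For arbitrary states there is no arithmetic structure to exploit. Instead, Eq. (3) lets us place the Hankel entries at different positions in one gradient vector. We use blocks that multiply to the identity, a device introduced for circuit initialization in [18].

Call a parameter vector for several layers a *word*. The inverse of a word on $s$ layers can be implemented on $ms$ layers, using one gate per layer.

> **Algorithm 3: Recovery in $T_*$ Rounds**
>
> **Require:** A periodic LASA model, with $O$ given as a linear combination of nested commutators of the generators.
>
> **Ensure:** The snapshot up to normalization.
>
> 1. Draw $\theta^\circ,u_1,\dots,u_N,v_1,\dots,v_N$ independently and uniformly from $[-\pi,\pi]^{mN}$. Put $u_0=v_0=0$.
> 2. List the words $w$ with $R(w)=R(u_r)ER(v_s)$, where $0\le r,s\le N$ and $E\in\{I,e^{A_1/\Lambda},\dots,e^{A_m/\Lambda}\}$.
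> 3. Request one gradient. Its parameters start with $\theta^\circ$. For each listed $w$, append the inverse of $w$, a zero layer, and $w$. Pad with zeros.
> 4. Use the entries in the zero layers to reconstruct the $A_j|_{\mathfrak h}$ and $O_{\mathfrak h}$.
> 5. Observe $T_*-1$ passive rounds. Solve Eq. (1) for $\langle b,\cdot\rangle$ using all rounds, and apply Lemma 4(b).

The assumption on $O$ holds trivially when $O$ is a given combination of generators. Slow Pauli expansion also supplies such an expression.

**Theorem 5 (Round-Optimal Recovery without Adjoint Data).** *Under the requirements of Algorithm 3, suppose $\dim\mathfrak g\le N$ and $L\ge2(m+1)^2(N+1)^3$. Suppose each passive parameter vector has a density conditional on the past. For every input state, the algorithm recovers the snapshot up to normalization in polynomial time with probability one. If $V$ is simple, it recovers the snapshot itself.*

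*Proof.* There are $(m+1)(N+1)^2$ listed words, each on $2N+1$ layers. The number of layers used is at most

$$
N+(m+1)(N+1)^2\big((m+1)(2N+1)+1\big)\le2(m+1)^2(N+1)^3.
$$

Every appended block is the identity. The commutator in Eq. (3) is therefore $M=i[R(\theta^\circ)O,b]$. In the zero layer belonging to $w$, we have $R_{>k}=R(w)$. The single gradient thus contains all the numbers

$$
\langle M,R(u_r)ER(v_s)H_j\rangle. \tag{7}
$$

The space $\mathfrak h$ is the sum of the simple ideals of $V$ on which $b$ is nonzero, and $M\in\mathfrak h$. On each such ideal, the conjugates of the component of $O$ span the ideal, which has trivial center. Some conjugate therefore fails to commute with the component of $b$. By Lemma 1(b), $M$ is almost surely nonzero on each of these ideals. It then generates $\mathfrak h$ as an invariant space.

Define $PX=(\langle M,R(u_r)X\rangle)_r$ on $\mathfrak g$, and let $Q$ have columns $R(v_s)H_j$. Suppose the columns drawn so far span a proper subspace, and take a nonzero $X\in\mathfrak g$ orthogonal to it. For some $j$, the function $\langle X,U^\dagger H_jU\rangle$ is not identically zero on $G$. By Lemma 1(b), the next word almost surely enlarges the span. Hence $Q$ is onto. Likewise, the vectors $R(u_r)^{\mathsf T}M$ span $\mathfrak h$, so $\ker P=\mathfrak g\cap\mathfrak h^\perp$.

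Eq. (7) and Lemma 4(a) now give $e^{A_j/\Lambda}|_{\mathfrak h}$. The eigenvalues of $A_j/\Lambda$ lie in $i[-2,2]$, so the principal logarithm gives $A_j|_{\mathfrak h}$. The columns with $s=0$ give the projections of the $H_j$. The given expression for $O$ then yields $O_{\mathfrak h}$.

Every round now supplies known linear equations for $\langle b,\cdot\rangle$ on $\mathfrak h$. The first $mN$ entries of the chosen gradient are the gradient of the $N$-layer circuit at $\theta^\circ$. Together with the passive rounds, they determine the solution uniquely, by the argument of Theorem 2. Lemma 4(b) finishes the proof. ∎

Recovery up to normalization determines $\langle b,X\rangle$ for every nested commutator $X$ spanning $V$, and hence determines $b$. Theorem 1(b) therefore shows that the number of rounds is optimal.

### D. Hardness of the Normalization

For a non-simple DLA, the normalization ambiguity cannot be removed in general. The construction below uses direct sums of copies of $\mathfrak{su}(2)$, in the manner of [24].

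**Theorem 6 (Normalization is NP-Hard).** *Suppose a classical randomized attack recovers the Frobenius-normalized snapshot to entrywise error $\epsilon$, with probability at least $2/3$ and in time polynomial in the model size and $1/\epsilon$. Suppose it does so for all digital inputs and all periodic LASA models with polynomial DLA and sufficiently large polynomial depth. Then $\mathrm{NP}\subseteq\mathrm{BPP}$, even if all rounds are chosen.*

*Proof.* Given a 3-CNF formula $\phi(z)$, introduce a variable $z_0$ and define

$$
\psi=\bigwedge_{c\in\phi}(\neg z_0\vee c)\ \wedge\ \bigwedge_{i\ge1}(z_0\vee\neg z_i).
$$

The all-zero assignment satisfies $\psi$. It is the only solution exactly when $\phi$ is unsatisfiable.

Let $F$ be the diagonal operator equal to one plus the number of violated clauses of $\psi$. It has polynomially many Pauli terms, with coefficients in $\frac1{16}\mathbb Z$. Let $\Pi_k$ project onto its eigenspace with eigenvalue $k$. Add one qubit with Pauli matrices $\mathsf X,\mathsf Y,\mathsf Z$, and take

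$$
H_1=O=\mathsf Z\otimes F,\qquad H_2=\mathsf X\otimes I,\qquad\rho=|0\cdots0\rangle\langle0\cdots0|.
$$

Commutators generate $\mathsf X\otimes F^{2p}$, $\mathsf Y\otimes F^{2p+1}$ and $\mathsf Z\otimes F^{2p+1}$ for all $p\ge0$. The eigenvalues of $F$ are positive, so polynomial interpolation gives

$$
V=\mathfrak g=\bigoplus_k\operatorname{span}\{\mathsf X,\mathsf Y,\mathsf Z\}\otimes\Pi_k.
$$

If $\psi$ has $s$ clauses, the dimension is at most $N=3(s+1)$.

The input is digital and lies in the sector $F=1$. Its gradients are those of a one-qubit circuit with generators $\mathsf Z$ and $\mathsf X$, so we can compute them to any precision. On the other hand,

$$
b=\frac{\mathsf Z\otimes\Pi_1}{2\operatorname{Tr}\Pi_1},\qquad\|b\|^2=\frac1{2\operatorname{Tr}\Pi_1}.
$$

The snapshot has norm $1/\sqrt2$ if $\phi$ is unsatisfiable, and at most $1/2$ otherwise. Running the attack with $\epsilon=1/(20\sqrt N)$ distinguishes these cases. ∎

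## V. Discussion

### A. Consequences for Trainability and Privacy

A polynomial DLA is a standard ingredient in proofs that barren plateaus are absent [19]. Heredge et al. inferred a trade-off between trainability and weak privacy, subject to slow Pauli expansion. Theorem 4 removes that condition against a server that sets the parameters.

**Corollary 7.** *Every periodic LASA model with polynomial DLA, digital inputs and at least $2(\dim\mathfrak g)^2+2$ layers admits a classical polynomial-time weak privacy breach from one exact gradient at chosen parameters.*

The corollary includes the models of Theorem 6. The hardness of normalizing their snapshots does not prevent an attacker from retraining on the victim's data.

### B. Future Directions

Our theorems do not cover gradients estimated from polynomially many shots. For one-round recovery, high precision is unavoidable. On one qubit, the two eigenstates in Theorem 1(a) can be approximated to error $\eta$ by Clifford+T circuits of size $\operatorname{polylog}(1/\eta)$, by the Solovay–Kitaev theorem [25]. The resulting digital inputs have gradient entries $O(\eta)$ and snapshots a constant distance apart. Any one-round attack that works for all digital inputs must therefore read $B^{\Omega(1)}$ bits.

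We have not optimized the polynomial exponents, which are very large in Theorem 4. That attack also needs the client to apply very small angles exactly. It remains open whether a fully passive classical attacker can recover the snapshot up to normalization without adjoint data.

## VI. Conclusion

For sufficiently deep periodic LASA models, snapshot recovery from exact gradients takes exactly $T_*$ rounds for arbitrary inputs and one round for digital inputs. A passive attacker attains both bounds when the adjoint data are available. Choosing the parameters of one round replaces those data, and with them slow Pauli expansion, for every DLA of polynomial dimension. The remaining normalization ambiguity is NP-hard to resolve in general, but it has no effect on the attacker's ability to simulate training.

## References

[1] J. Heredge, N. Kumar, D. Herman, S. Chakrabarti, R. Yalovetzky, S. H. Sureshbabu, C. Li and M. Pistoia, "Prospects of privacy advantage in quantum machine learning," arXiv:2405.08801. Statements and numbering refer to the May 2024 version.

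[2] L. Zhu, Z. Liu and S. Han, "Deep leakage from gradients," NeurIPS (2019).

[3] L. Fowl, J. Geiping, W. Czaja, M. Goldblum and T. Goldstein, "Robbing the Fed: Directly obtaining private data in federated learning with modified models," ICLR (2022).

[4] N. Kumar et al., "Expressive variational quantum circuits provide inherent privacy in federated learning," arXiv:2309.13002.

[5] G. Papadopoulos et al., "A numerical gradient inversion attack in variational quantum neural-networks," arXiv:2504.12806.

[6] R. Somma, H. Barnum, G. Ortiz and E. Knill, "Efficient solvability of Hamiltonians and limits on the power of some quantum computational models," Phys. Rev. Lett. 97, 190501 (2006).

[7] M. L. Goh, M. Larocca, L. Cincio, M. Cerezo and F. Sauvage, "Lie-algebraic classical simulations for quantum computing," arXiv:2308.01432.

[8] A. Bärligea, M. L. Sims-Goh and J. S. Kottmann, "Enabling Lie-algebraic classical simulation beyond free fermions," arXiv:2604.16701.

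[9] S. K. Gupta, K. E. Hare and S. Seyfaddini, "$L^2$-singular dichotomy for orbital measures of classical simple Lie algebras," Math. Z. 262, 91–124 (2009).

[10] A. Wright, "Sums of adjoint orbits and $L^2$-singular dichotomy for $SU(m)$," arXiv:0910.1856.

[11] J. C. Lagarias and A. M. Odlyzko, "Solving low-density subset sum problems," J. ACM 32 (1985).

[12] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," NeurIPS (2018).

[13] D. Gamarnik, E. C. Kızıldağ and I. Zadik, "Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection," IEEE Trans. Inf. Theory 67 (2021).

[14] Q. Li et al., "Perfect gradient inversion in federated learning: A new paradigm from the hidden subset sum problem," preprint (2024).

[15] M. Fliess, "Matrices de Hankel," J. Math. Pures Appl. 53 (1974).

[16] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio, "Learning functions represented as multiplicity automata," J. ACM 47 (2000).

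[17] E. Nielsen et al., "Gate set tomography," Quantum 5, 557 (2021).

[18] E. Grant, L. Wossnig, M. Ostaszewski and M. Benedetti, "An initialization strategy for addressing barren plateaus in parametrized quantum circuits," Quantum 3, 214 (2019).

[19] E. Fontana et al., "Characterizing barren plateaus in quantum ansätze with the adjoint representation," Nat. Commun. 15 (2024).

[20] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," SIAM J. Control 12 (1974).

[21] L. Babai, "On Lovász' lattice reduction and the nearest lattice point problem," Combinatorica 6, 1–13 (1986).

[22] F. Nazarov, M. Sodin and A. Volberg, "Local dimension-free estimates for volumes of sublevel sets of analytic functions," Israel J. Math. 133 (2003).

[23] D. Gale, "Neighborly and cyclic polytopes," Proc. Sympos. Pure Math. 7 (1963).

[24] J. Allcock, M. Santha, P. Yuan and S. Zhang, "On generating direct powers of dynamical Lie algebras," arXiv:2506.05733.

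[25] C. M. Dawson and M. A. Nielsen, "The Solovay–Kitaev algorithm," Quantum Inf. Comput. 6 (2006).

## Appendix A: Proof of Lemma 1

Let $r_s$ be the maximal rank of the map $\theta\mapsto U(\theta)\in G$ with $s$ layers, and put $r_0=0$. This sequence is nondecreasing.

Suppose $r_{s+1}=r_s$. By the constant rank theorem, a neighborhood of a point of maximal rank has as its image an $r_s$-dimensional submanifold of $G$. Append a layer with zero angles. The rank cannot increase, so every vector field $U\mapsto-iUH_j$ is tangent to this submanifold. Their iterated brackets are tangent as well, which forces $r_s=\dim\mathfrak g$.

The rank therefore reaches $\dim\mathfrak g$ within $\dim\mathfrak g$ layers. By analyticity, it is then maximal almost everywhere. Since

$$
U^\dagger\partial_kU=-iR_{>k}H_{\nu(k)},
$$

part (a) follows.

The image of $(\theta^1,\dots,\theta^T)\mapsto(U(\theta^1),\dots,U(\theta^T))$ thus contains an open subset of the connected group $G^T$. A nonzero analytic function cannot vanish on that subset. Its pullback is a nonzero analytic function of the angles, whose zero set has measure zero. This proves (b). ∎

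## Appendix B: Proof of Lemma 3

We first find a real point at which $F$ is not too small. On $[-1,1]^D$, Cauchy's estimates bound all derivatives of order at most $S+1$ by $E_1=(S+1)!\,e^{3S}$. Put $\tau=1/(2SE_1)$.

The forward difference of multi-order $\alpha$ and step $\tau$ at zero equals $\tau^{|\alpha|}$ times an average of $\partial^\alpha F$ over points of $\ell_1$-norm at most $S\tau$. This average is within $1/2$ of $\partial^\alpha F(0)$. The coefficients of the difference have absolute sum $2^{|\alpha|}$. Hence some $\theta^*\in[0,1]^D$ satisfies

$$
|F(\theta^*)|\ge\tfrac12(\tau/2)^S\ge e^{-O(S^3)}.
$$

Write a uniform point of $[-\pi,\pi]^D$ as $\theta^*+x(\theta'-\theta^*)$, with $\theta'$ on the boundary. Conditional on $\theta'$, the variable $x\in[0,1]$ has density $Dx^{D-1}\le D$. Fix $\theta'$ and set

$$
f(z)=F\big(\theta^*+z(\theta'-\theta^*)\big)/F(\theta^*).
$$

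Then $f(0)=1$, and $|f(z)|\le e^{K_1}$ for $|z|\le4$, where $1\le K_1=O(S^3)$.

By Jensen's formula, $f$ has at most $2K_1$ zeros $a$ in $|z|<2$, counted with multiplicity. Divide $f$ by their Blaschke factors $2(z-a)/(4-\bar az)$. The quotient $g$ has no zeros in this disc, and it satisfies $|g|\le e^{K_1}$ and $|g(0)|\ge1$. Harnack's inequality for $K_1-\log|g|$ gives $|g(z)|\ge e^{-2K_1}$ on $|z|\le1$. On the same set, each Blaschke factor has modulus at least $|z-a|/3$.

Except with probability $\delta$, the point $x$ is at distance at least $\delta/(4K_1D)$ from every zero. In that event,

$$
|f(x)|\ge\Big(\frac{\delta}{12eK_1D}\Big)^{2K_1}.
$$

Multiplying by $|F(\theta^*)|$ and using $D\le S$ proves the lemma. ∎
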